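\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_q}
\newcommand{\E}{\mathbb E}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\View}{\mathcal T}
\title{A Square-Root Law for Low-Rank Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how much prior knowledge an additive mask of rank $r$ can withstand when a product of $n\times n$ matrices over $\F$ is outsourced to one server. The masks are products of uniform factors or, for $r\le n/2$, uniform in a rank ball. Suppose the collision entropy of the input pair is $\Delta$ field symbols short of the maximum. We show that the server's advantage in guessing any function of the inputs is $O(q^{\sqrt\Delta-r})$, where maximal correlation gives $q^{\Delta/2-r}$. The tolerated deficiency thus rises from about $2r$ to about $r^2$. For $\Delta=k^2$ with an integer $2\le k\le r+1$ and $n\ge2r+6$, we find the optimal advantage up to an absolute constant among all input-independent masks of rank at most $r$, with or without secret invertible transformations. For uniform inputs, we show that every fixed function with $\Delta$ output symbols is $O(q^{\sqrt\Delta-r})$-close to independent of the server's view, and leaks at most $((\sqrt\Delta-r)_++O(1))^2$ symbols. For $\Delta\le n^2$, square submatrices attain this leakage up to the $O(1)$ term.
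\end{abstract}

\noindent\textbf{Index Terms:} Secure outsourcing, low-rank masks, entropic security, individual security, rank metric.

\section{Introduction}
\label{sec:intro}
A user who wants a server to multiply $A,B\in\F^{n\times n}$ can first add a random matrix of rank at most $r$ to each input. Removing the masks from the returned product takes $O(n^2r)$ field operations. Cohen, D'Oliveira, and Sprintson~\cite{CDS} analyzed the statistical privacy of this protocol. For uniform inputs, they proved that the maximal correlation between the inputs and the server's view is at most $q^{-r}$, and that for $r\le n-2$ no input-independent mask of this rank improves it by more than a factor of two.

The server may know something about the inputs in advance. If their collision entropy is $\Delta$ field symbols short of the maximum, maximal correlation bounds the server's guessing advantage by $q^{\Delta/2-r}$~\cite{CDS,LE}. This bound is vacuous once $\Delta\ge2r$. Since the maximal correlation is already optimal, one might expect the protection to end there. On the other hand, the same masks hide almost $r$ entire rows of a uniform input~\cite[Thm.~3]{CDS}, which amount to almost $nr$ symbols.

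We therefore ask: \emph{how much arbitrary prior knowledge can a rank-$r$ mask withstand, and how long an arbitrary secret can it hide?} The answer to both questions is $r^2$ symbols to leading order, whatever the size $n\ge2r+6$ of the matrices.

Theorem~\ref{thm:secrecy} replaces $q^{\Delta/2-r}$ by $O(q^{\sqrt\Delta-r})$ for both sampling methods of~\cite{CDS}, with $r\le n/2$ for rank-ball masks. The protocol is unchanged, and $A$ and $B$ may be correlated. Theorem~\ref{thm:converse} gives a converse for all input-independent masks of rank at most $r$ when $n\ge2r+6$. Theorem~\ref{thm:individual} extends individual security under uniform inputs from rows and columns to every fixed function with slightly fewer than $r^2$ output symbols.

We then study what happens past the threshold. Theorem~\ref{thm:leakage} shows that masking lowers the \emph{square root} of the deficiency by $r-O(1)$ when the output is measured in Shannon entropy. As a result, a $k^2$-symbol function of uniform inputs, with $k>r$, leaks at most $(k-r+O(1))^2$ symbols. A $k\times k$ submatrix leaks at least $(k-r)^2-2$. Thus no function of the same length, linear or not, is substantially more exposed than a square block.

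\subsection{Related Work}
Secrecy for all functions of a high-entropy message is known as entropic security~\cite{RW,DS}. Li and El Gamal~\cite{LE} derive it from maximal correlation. Low-rank masks also underlie recent worst-case to average-case reductions in linear algebra~\cite{CMS,GNSSS}. The low-rank shift lemma used there rests on the same eigenvalue $q^{-r}$, and needs rank $\frac12\log_q(1/\alpha)+O(1)$ for a set of density $\alpha$. Corollary~\ref{cor:shift} lowers this to $\sqrt{\log_q(1/\alpha)}+O(1)$, which is optimal. To our knowledge, these eigenvalue bounds were the best available for general inputs and sets with $n$ large.

The edge expansion of the rank-one walk is studied in~\cite{EKL}, following~\cite{KMS}. The scale $q^{-\Theta(r^2)}$ and the example of matrices with prescribed corank appear there, in results for pseudorandom sets with unspecified constants in the exponent. The capacity of the channel that adds a low-rank matrix is computed in~\cite{SKK}. Cai and Zhu~\cite[Thm.~6.2]{CZ} show that a random projection from $m$ rows to $m-r$ rows contracts the divergence from uniform by $1-r/m$, a factor that tends to one as $m$ grows.

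Our proofs borrow several ideas. Applying a polynomial to a walk operator is a standard way to bound graph diameters~\cite{CFM}. We use a polynomial that interpolates at geometric nodes, as in Richardson extrapolation, to control the $L^1$ norm. Random signs reduce functions to predicates, as in~\cite{DS}. The proof of Theorem~\ref{thm:leakage} combines a random change of basis, as in~\cite{CZ}, with entropy bounds for hashing a source one block at a time~\cite{BBCM,CV}. Its main additional step is a pointwise comparison between the deficiencies of different rows.

\section{Main Results}
\label{sec:results}
The server follows the protocol and has unlimited computing power. Logarithms and entropies are in base $q$, and $x_\pm=\max\{\pm x,0\}$. The letter $C$ denotes an absolute constant whose value may change between occurrences. All proofs are in Section~\ref{sec:proofs}.

\subsection{Low-Rank Masking}
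We use the protocol of~\cite{CDS}. The user holds $M=(A,B)$ and uploads $X=A+R$ and $Y=B+S$, where $R$, $S$, and $M$ are independent. The server returns $XY$, from which the user subtracts $AS+RB+RS$. Everything the server sees is a function of $\View=(X,Y)$.

Both masks are drawn by one of two methods. A \emph{Low-Rank Factors} mask is $UV$, with $U\in\F^{n\times r}$ and $V\in\F^{r\times n}$ independent and uniform. A \emph{Low-Rank Ball} mask is uniform among the matrices of rank at most $r$. Below, ``either method'' means Low-Rank Factors with $r\ge1$, or Low-Rank Ball with $1\le r\le n/2$.

\subsection{Secrecy for Nonuniform Inputs}
We measure prior knowledge by the entropy that the inputs lack.

\begin{definition}
A random variable $M$ on a finite set $\Omega$ has \emph{deficiency} $\log\bigl(|\Omega|\sum_z\Pr[M=z]^2\bigr)$. The server's \emph{advantage} for a function $F$ on $\Omega$ is
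\[
\Adv(F)=\max_G\Pr[G(\View)=F(M)]-\max_v\Pr[F(M)=v].
\]
\end{definition}

This deficiency is the parameter $\Delta$ of~\cite{CDS}, expressed in field symbols. For example, an input that is uniform on an arbitrary set of density $q^{-\Delta}$ has deficiency $\Delta$.

\begin{theorem}\label{thm:secrecy}
Let $M=(A,B)$ have deficiency at most $\Delta$. For either method, $\View$ is within total variation distance $42\,q^{\sqrt\Delta-r}$ of uniform, and every function $F$ satisfies
\[
\Adv(F)\le42\,q^{\sqrt\Delta-r}.
\]
If $\Delta=k^2$ for an integer $k\ge2$, both bounds improve to $42\,q^{k-1-r}$.
\end{theorem}

Advantage $\varepsilon$ therefore costs the user $O(n^2(1+\sqrt\Delta+\log(1/\varepsilon)))$ field operations with Low-Rank Factors. The next theorem shows that the square root cannot be improved within the class of encodings considered in~\cite[Thm.~5]{CDS}.

\begin{theorem}\label{thm:converse}
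Let $k$ be an integer with $1\le k\le r+1$, and let $n\ge2r+6$. There are a distribution of $M$ with deficiency at most $k^2$ and a binary function $F$ with the following property. If $X=L_1(A+K)L_2$, where $(L_1,L_2,K)$ is independent of $M$, the matrices $L_1,L_2$ are invertible, and $\rank(K)\le r$, then $\Adv(F)\ge q^{k-1-r}/12$.
\end{theorem}

For $2\le k\le r+1$ and $n\ge2r+6$, the best achievable worst-case advantage at deficiency $k^2$ is thus $\Theta(q^{k-1-r})$. The constants do not depend on $q$, $n$, $r$, or $k$, and both methods attain this order.

\begin{example}
Take $q=2$, $r=256$, and $n\ge518$, and require advantage at most $2^{-40}$. The maximal-correlation bound allows a deficiency of $432$ bits. Theorem~\ref{thm:secrecy} allows $210^2=44{,}100$ bits. By Theorem~\ref{thm:converse}, no input-independent mask of this rank allows $221^2=48{,}841$ bits.
\end{example}

\subsection{Individual Security for Arbitrary Functions}
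For uniform inputs, we can ask that a secret $F(M)$ be nearly independent of the view. This is the approximate individual security of~\cite{CDS}, with a general function in place of a set of rows.

\begin{theorem}\label{thm:individual}
Let $M$ be uniform and let $F=F(M)$ take at most $q^\Delta$ values. For either method,
\[
\TV(P_{F,\View},P_FP_\View)\le42\,q^{\sqrt\Delta-r},
\]
which improves to $42\,q^{k-1-r}$ if $\Delta=k^2$ for an integer $k\ge2$. Conversely, let $X=A+K$ with $K$ independent of $M$ and of rank at most $r$. If $1\le k\le r+1$ and $n\ge2r+6$, then for some $P\in\F^{k\times n}$ and $Q\in\F^{n\times k}$, the distance for $F=PAQ$ is at least $q^{k-1-r}/4$.
\end{theorem}

For instance, any fixed $(r-t)^2$ entries of the product $AB$ are jointly hidden with error $O(q^{-t})$, for $0\le t\le r$. Particular secrets such as rows can be longer and still be hidden. The converse shows that some secret of $(r+1)^2$ symbols is not.

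\subsection{Leakage beyond the Threshold}
When $\Delta>r^2$, we measure how much information escapes. For a random variable $Z$ on a finite set $\Omega$, let $D(Z)=\log|\Omega|-H(Z)$ be its divergence from uniform.

\begin{theorem}\label{thm:leakage}
For either method, if $M$ has deficiency at most $\Delta$, then
\begin{equation}\label{eq:epi}
\sqrt{D(\View)}\le(\sqrt\Delta-r)_++C.
\end{equation}
If $M$ is uniform and $F=F(M)$ takes at most $q^\Delta$ values, then
\begin{equation}\label{eq:leak}
\sqrt{I(F;\View)}\le(\sqrt\Delta-r)_++C.
\end{equation}
Conversely, let $r\le k\le n$, and let $X$ be any upload with $\rank(X-A)\le r$. A $k\times k$ submatrix $F$ of a uniform $A$ has $I(F;X)\ge(k-r)^2-2$. If $A$ is instead uniform subject to $F=0$, it has deficiency $k^2$ and $D(X)\ge(k-r)^2-2$.
\end{theorem}

Both inequalities are therefore sharp up to the value of $C$ for all $\Delta\le n^2$, even against masks that depend on the input. The results also have a geometric form.

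\begin{corollary}\label{cor:shift}
Let $\mathcal S\subseteq\F^{m\times n}$ have density $\alpha=q^{-\Delta}$, and let $U\in\F^{m\times r}$ and $V\in\F^{r\times n}$ be independent and uniform. Then $\Pr[a+UV\in\mathcal S]\ge\alpha/2$ for all but a $38\,q^{\sqrt\Delta-r}$ fraction of the matrices $a$. Moreover, the matrices within rank distance $r$ of $\mathcal S$ have density at least $q^{-((\sqrt\Delta-r)_++C)^2}$.
\end{corollary}

The exceptional fraction in~\cite[Lemma~1.1]{GNSSS} is $4q^{\Delta-2r}$, which requires $r>\Delta/2$. Our threshold $\sqrt\Delta$ is optimal: if $\mathcal S$ consists of the matrices with a given $k\times k$ block equal to zero and $r<k$, then more than a quarter of all matrices cannot be shifted into $\mathcal S$.

\section{Proofs}
\label{sec:proofs}
Densities, inner products, and norms of functions on matrix spaces refer to the uniform probability measure. Thus a density $f$ has deficiency $\log\|f\|_2^2$. Let $p_{j,t}=\prod_{i=0}^{j-1}(1-q^{i-t})$ be the probability that a uniform $j\times t$ matrix has rank $j$. We use $1-p_{j,t}\le q^{j-t}$ and $p_{t,t}\ge\prod_{i\ge1}(1-2^{-i})>0.288$.

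Two reductions apply to all the upper bounds. First, both methods give the same distribution conditional on rank exactly $r$. A Low-Rank Factors mask has smaller rank with probability at most $2q^{r-n}$. The same holds for Low-Rank Ball, because the numbers $N_t$ of rank-$t$ matrices satisfy
\[
\frac{N_{t-1}}{N_t}=\frac{q^{t-1}(q^t-1)}{(q^n-q^{t-1})^2}\le2q^{2t-2n}.
\]
For $r\le n/2$, the two views can hence be coupled to agree except with probability $4q^{-n/2}\le4q^{-r}$. By Fano's inequality, their entropies differ by at most $1+8n^2q^{-n/2}\le C$, for any input distribution. It suffices to treat Low-Rank Factors, with $38$ in place of $42$.

Second, place $A$ and $B$ on the diagonal of a $2n\times2n$ matrix and fill the other two blocks independently and uniformly. This preserves the deficiency. The diagonal blocks of a Low-Rank Factors mask for the large matrix are independent Low-Rank Factors masks. It therefore suffices to treat one matrix $A\in\F^{m\times n}$, of any size, and the view $X=A+UV$.

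\subsection{Below the Threshold}
Let $Tg(a)=\E\,g(a+vw)$, where the column $v$ and the row $w$ are independent and uniform. If $A$ has density $f$, then $X$ has density $T^rf$. The operator $T$ is a contraction in $L^1$. On the additive character indexed by a matrix $H$, its eigenvalue is $\Pr[H^{\mathsf T}v=0]=q^{-\rank(H)}$, as computed in~\cite{CDS}. The next lemma uses the whole geometric sequence of eigenvalues.

\begin{lemma}\label{lem:interp}
For every function $g$ of mean zero and every integer $k\ge1$,
\[
\|T^rg\|_1\le17\,q^{k-1-r}\|g\|_1+4\,q^{-r-k(k-1)/2}\|g\|_2.
\]
\end{lemma}

\begin{proof}
For $k>r$ this follows from contraction, so let $k\le r$. Put $\pi_j(x)=\prod_{i=1}^j(x-q^{-i})$, and let $h_s$ be the complete homogeneous symmetric polynomial of degree $s$. Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
x^r=\sum_{j=0}^{k-1}h_{r-j}(q^{-1},\dots,q^{-j-1})\,\pi_j(x)+h_{r-k}(q^{-1},\dots,q^{-k},x)\,\pi_k(x).
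\end{equation}
For all $s$ and $j$,
\[
h_s(q^{-1},\dots,q^{-j-1})=q^{-s}h_s(1,q^{-1},\dots,q^{-j})\le q^{-s}\prod_{i\ge1}(1-q^{-i})^{-1}\le3.5\,q^{-s}.
\]
Substitute $T$ for $x$ in~\eqref{eq:newton} and apply both sides to $g$. We have $\|\pi_j(T)g\|_1\le\prod_{i\ge1}(1+q^{-i})\|g\|_1\le2.4\|g\|_1$. The sum thus contributes at most $8.4\sum_{j<k}q^{j-r}\|g\|_1\le17q^{k-1-r}\|g\|_1$.

The last term of~\eqref{eq:newton} vanishes at $x=q^{-1},\dots,q^{-k}$. For $0\le x\le q^{-k-1}$, its absolute value is at most $3.5\,q^{k-r}q^{-k(k+1)/2}$. These cases cover all eigenvalues of $T$ on functions of mean zero. Parseval's identity and $\|\cdot\|_1\le\|\cdot\|_2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secrecy}]
Let $g$ have mean zero, with $\|g\|_1\le2$ and $\|g\|_2\le q^{\Delta/2}$. The integer $k=\lfloor\sqrt\Delta\rfloor+1$ satisfies $k-1\le\sqrt\Delta$ and $k(k-1)\ge\Delta-\sqrt\Delta$. Lemma~\ref{lem:interp} gives
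\begin{equation}\label{eq:l1}
\|T^rg\|_1\le38\,q^{\sqrt\Delta-r}.
\end{equation}
If instead $\Delta=k^2$ with $k\ge2$, the lemma with this $k$ gives $38\,q^{k-1-r}$, since $k/2\le k-1$. Taking $g=f-1$ proves the total variation bounds.

Now fix $F$ and a guessing rule $G$. Assign an independent uniform sign $\xi_v$ to each value $v$. Then
\[
\Pr[G(X)=F(A)]=\E_\xi\langle T^r(f\xi_F),\xi_G\rangle.
\]
Split $f\xi_F$ into its mean and a function $g$ of mean zero. After averaging over the signs, the mean contributes $\sum_v\Pr[F(A)=v]\,\|\mathbf1_{G=v}\|_1\le\max_v\Pr[F(A)=v]$. For every choice of signs, $\|g\|_1\le2$ and $\|g\|_2\le\|f\|_2\le q^{\Delta/2}$. Its contribution is at most $\|T^rg\|_1$, which we have just bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose $j$ uniformly from $\{0,k\}$, let $A$ be uniform of rank $n-j$, and let $F=j$. Take $B$ independent and uniform. The matrices of rank $n-k$ have density
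\[
q^{-k^2}\prod_{i=1}^{n-k}\frac{(1-q^{-i-k})^2}{1-q^{-i}}\ge q^{-k^2},
\]
and the invertible ones have density greater than $1/4$. The density of $M$ is therefore at most $q^{k^2}$. The server guesses $j=0$ exactly when $X$, or equivalently $A+K$, is invertible.

Fix $j$ and $K$, and let $t=\rank(K)$. By invariance of the law of $A$, the rank of $A+K$ is distributed as that of $\operatorname{diag}(I_{n-j},0)+K'$, with $K'$ uniform of rank $t$. At a cost of $2q^{t-n}$ in total variation, replace $K'$ by a product $UV$ of uniform factors of width $t$. Split the rows of $U$ and the columns of $V$ into blocks of sizes $n-j$ and $j$. By Schur complements, $\operatorname{diag}(I_{n-j},0)+UV$ is invertible exactly when
\[
\begin{pmatrix}0&U_2\\V_2&-I_t-V_1U_1\end{pmatrix}
\]
is invertible. Except with probability $q^{t+j-n}$, the matrix $V_1$ has rank $t$, and then the lower right block is uniform and independent of $U_2,V_2$. Invertibility means that $U_2,V_2$ have rank $j$ and that this block induces an isomorphism $\ker U_2\to\F^t/\operatorname{im}V_2$. For $j\le t$, the probability is $p_{j,t}^2p_{t-j,t-j}=p_{j,t}p_{t,t}$. The last expression also covers $j>t$, where it is zero.

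Since $1-p_{k,t}\ge q^{k-1-r}$, the probabilities of invertibility for $j=0$ and $j=k$ differ by at least
\[
0.288\,q^{k-1-r}-(5+q^k)q^{r-n}\ge\Bigl(0.288-\frac{3.5}{32}\Bigr)q^{k-1-r}\ge\frac{q^{k-1-r}}6.
\]
Average over $K$. The advantage is at least half of this difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
Let $\alpha_v=\Pr[F=v]$, and let $f_v$ be the density of $A$ given $F=v$. Since $X$ is uniform, the distance equals $\frac12\sum_v\alpha_v\|T^r(f_v-1)\|_1$. We have $\|f_v-1\|_1\le2$ and
\[
\sum_v\alpha_v\|f_v-1\|_2\le\sum_v\sqrt{\alpha_v}\le q^{\Delta/2}.
\]
Applying Lemma~\ref{lem:interp} to each term, with the same choices of $k$ as for Theorem~\ref{thm:secrecy}, gives the upper bounds.

For the converse, test whether $PXQ-F$ is invertible. Under the joint law this matrix is $PKQ$, and under the product law it is distributed as $PAQ$. For independent uniform $P,Q$, the respective probabilities are $p_{k,k}\E\,p_{k,\rank(K)}$ and $p_{k,k}p_{k,n}^2$. The second exceeds the first by at least $0.288(q^{k-1-r}-2q^{k-n})\ge q^{k-1-r}/4$. Some fixed $P,Q$ achieve this gap.
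\end{proof}

\subsection{Beyond the Threshold}
Theorem~\ref{thm:leakage} reduces to the following statement about bounded densities.

\begin{prop}\label{prop:core}
Let $k>r$ be an integer and put $u=k-r$. If $A\in\F^{m\times n}$ has density $f\le q^{k^2}$, then $D(A+UV)\le u^2+Cu$.
\end{prop}

The idea is to reveal the rows of $A$ in a random basis. Their conditional deficiencies behave like the row lengths of a Young diagram with at most $k^2$ cells. The mask removes the first $r$ rows and the first $r$ columns of this diagram, and a square retains the most cells. Lemma~\ref{lem:hash} justifies the removal, and Lemma~\ref{lem:order} controls the extent to which the row lengths fail to decrease.

Until the proposition is proved, write $\Delta=k^2$. We may assume $r\ge3$, since otherwise $D(A+UV)\le k^2\le u^2+8u$. We may also assume that $m$ is large and that $U$ is uniform among matrices of full column rank. Indeed, append independent uniform rows to $A$. As their number grows, the original rows of such a $U$ converge in distribution to uniform, and deleting rows of $X$ does not increase $D(X)$.

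For a subspace $E\subseteq\F^m$ of row vectors, let $f_E(a)$ be the average of $f$ over all $a'$ with $ea'=ea$ for every $e\in E$. Put $\ell(E)=\log f_E(A)$. Then $\ell(\{0\})=0$, $\ell(E)\le\Delta$, and
\begin{equation}\label{eq:neg}
\E\,q^{\ell(E)-\ell(E')}\le1\qquad(E\subseteq E').
\end{equation}
Call a nonnegative random variable \emph{tame} if it exceeds $t$ with probability at most $C2^{-t/2}$ for all $t\ge0$. Its moments of any fixed order are then bounded by absolute constants. By~\eqref{eq:neg}, $\ell(E')-\ell(E)$ has nonnegative mean and a tame negative part.

Let $e_1,\dots,e_m$ be a uniform ordered basis, independent of $A$. Define
\[
E_d=\operatorname{span}(e_{d+1},\dots,e_m),\qquad
\lambda_d=\ell(E_{d-1})-\ell(E_d),\qquad
\Lambda_j=\lambda_1+\dots+\lambda_j.
\]
Given the basis and the rows $e_iA$ with $i>d$, the realized value of $e_dA$ has probability $q^{\lambda_d-n}$. Since the basis is exchangeable and conditioning reduces entropy,
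\begin{equation}\label{eq:mono}
\E\lambda_1\ge\dots\ge\E\lambda_m\ge0,\qquad\sum_d\E\lambda_d\le\Delta.
\end{equation}
We also have
\begin{equation}\label{eq:parseval}
\E(q^{\lambda_d}-1)\le q^{\Delta+1-d}.
\end{equation}
To see this, condition on $(e_i,e_iA)_{i>d}$. The compatible matrices form an affine copy of $\F^{d\times n}$, on which $A$ has density $g=f/f_{E_d}$. Given the class $e$ of $e_d$ modulo $E_d$, the mean of $q^{\lambda_d}-1$ is $\sum_{y\ne0}|\hat g(e^{\mathsf T}y)|^2$. Each frequency occurs for at most a fraction $(q-1)/(q^d-1)\le q^{1-d}$ of the classes $e$. Finally, $\E\|g\|_2^2=\E\,q^{\ell(E_0)-\ell(E_d)}\le q^\Delta$ by~\eqref{eq:neg}.

\begin{lemma}\label{lem:hash}
Let $\phi(x)=\log(1-q^{-r}+q^{x-r})$. Then $D(X)\le\sum_{d>r}\E\,\phi(\lambda_d)$.
\end{lemma}

\begin{proof}
Take a uniform invertible $m\times m$ matrix $P$ with rows $P_d$, and let $P_{[r]}$ consist of its first $r$ rows. Take independent uniform rows $w_d\in\F^r$ for $d>r$. Define $U$ by $P_{[r]}U=I_r$ and $P_dU=w_d$ for $d>r$. Set $e_d=P_d$ for $d\le r$ and $e_d=P_d-w_dP_{[r]}$ for $d>r$. Both $U$ and the basis have the required distributions. The matrix $X_0=P_{[r]}X=P_{[r]}A+V$ is uniform and independent of $(A,P,(w_d)_d)$, and
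\[
P_dX=e_dA+w_dX_0\qquad(d>r).
\]
Let $\mathcal H_d=(P,(w_i,e_iA)_{i>d})$. Together with $X_0$, it determines $P_iX$ for all $i>d$. The chain rule gives
\[
D(X)\le\sum_{d>r}\bigl(n-H(P_dX\mid\mathcal H_d,X_0)\bigr).
\]
Let $\nu$ be the law of $(w_d,e_dA)$ given $\mathcal H_d$. The $d$th summand equals
\[
\E\log\Bigl(q^n\sum_{w\in\F^r}\nu\bigl(w,\ e_dA+(w_d-w)X_0\bigr)\Bigr).
\]
Inside the logarithm, $w=w_d$ contributes $q^{\lambda_d-r}$. Every other $w$ contributes $q^{-r}$ on average over $X_0$, because $(w_d-w)X_0$ is uniform and the first marginal of $\nu$ is uniform. Jensen's inequality in $X_0$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:order}
For every $d>r$,
\begin{align}
\bigl(\E(\lambda_d-\Delta/d)_+^4\bigr)^{1/4}&\le C(1+\Delta/d^2),\label{eq:ordera}\\
\E(r\lambda_d-\Lambda_r)_+&\le C\bigl(r+\E\lambda_d+q^{(r-d)/2}\Delta/r\bigr).\label{eq:orderb}
\end{align}
\end{lemma}

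\begin{proof}
Fix $1\le j<d$ and put $\mathcal G=(A,e_d,\dots,e_m)$. For nonzero $v\in\F^m/E_d$, let $\mu(v)=\ell(E_d+\F v)-\ell(E_d)$, so that $\lambda_d=\mu(e_d)$. Let $\mathcal B=\{v\ne0:\mu(v)\ge\lambda_d\}$, and write $|\mathcal B|=q^{d-\tau}$. Given $A$ and $E_d$, the class of $e_d$ is uniform among the $q^d-1$ nonzero classes. At most $x$ of them give $|\mathcal B|\le x$. Hence
\begin{equation}\label{eq:tau}
\Pr[\tau>t]\le2q^{-t}.
\end{equation}

Given $A$ and the basis, let $\beta_s$ be the probability that $s$ independent uniform elements of $\mathcal B$ are linearly dependent modulo $E_j$. Define $\sigma$ so that $j-\sigma$ is the largest $s\in\{0,\dots,j\}$ with $\beta_s\le1/2$. The $s$ samples are dependent modulo $E_{d-1}$ with probability at most $\sum_{i=1}^sq^i/|\mathcal B|\le2q^{s+\tau-d}$. Given $\mathcal G$, the space $E_j/E_{d-1}$ is uniform of codimension $j$ in $\F^m/E_{d-1}$, and so contains each nonzero vector with probability at most $q^{-j}$. A union bound gives $\E[\beta_s\mid\mathcal G]\le2q^{s+\tau-d}+q^{s-j}$. By Markov's inequality with $s=j-t$, for all integers $t\ge0$,
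\begin{equation}\label{eq:sigma}
\Pr[\sigma>t\mid\mathcal G]\le6\,q^{(\tau+j-d)_+-t}.
\end{equation}
In particular, $\sigma$ is tame by~\eqref{eq:tau}.

For $0\le s\le j$, set
\[
\Phi_s=q^{-ds}\sum_{v_1,\dots,v_s}q^{\mu(v_1)+\dots+\mu(v_s)-\Lambda_j},
\]
where the sum is over tuples in $\F^m/E_d$ that are linearly independent modulo $E_j$. Fix the basis and such a tuple. The function $f_{E_j}\prod_i(f_{E_d+\F v_i}/f_{E_d})$, taken to be zero where $f_{E_d}=0$, has uniform mean one. Indeed, for uniform $a$, the rows $v_ia$ are independent and uniform given $(ea)_{e\in E_j}$, and each ratio averages to one over its own row. The summand is this function divided by $f$ and evaluated at $A$, so its expectation is at most one. Thus $\E\Phi_s\le1$. The variable $\zeta=\log(1+2\sum_sq^{-s}\Phi_s)$ has $\E q^\zeta\le5$ and is tame.

For $s=j-\sigma$, the tuples from $\mathcal B$ alone give $\Phi_s\ge\frac12q^{s(\lambda_d-\tau)-\Lambda_j}$. We obtain the pointwise comparison
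\begin{equation}\label{eq:pointwise}
(j-\sigma)(\lambda_d-\tau-1)\le\Lambda_j+\zeta.
\end{equation}

First take $j=d-1$. If $\sigma<j$, use~\eqref{eq:pointwise} and $\Lambda_j\le\Delta+\ell(E_j)_-$. If $\sigma=j$, use $\lambda_d\le\Delta+\ell(E_d)_-$. In both cases,
\[
\lambda_d\le\frac{\Delta}{\max\{1,d-1-\sigma\}}+1+\tau+\zeta+\ell(E_j)_-+\ell(E_d)_-.
\]
For $1\le x\le d$ we have $1/\max\{1,d-x\}\le1/d+4x^2/d^2$, as is seen separately for $x\le d/2$ and $x>d/2$. Taking $x=1+\sigma$ and using tameness proves~\eqref{eq:ordera}.

Next take $j=r$. By~\eqref{eq:pointwise}, $(r\lambda_d-\Lambda_r)_+\le\zeta+r(\tau+1)+\sigma(\lambda_d)_+$. By~\eqref{eq:sigma}, $\E[\sigma\mid\mathcal G]\le C+(\tau+r-d)_+$. Since $\mathcal G$ determines $\lambda_d$, the Cauchy--Schwarz inequality gives
\[
\E[\sigma(\lambda_d)_+]\le C\,\E(\lambda_d)_++\bigl(\E(\tau+r-d)_+^2\bigr)^{1/2}\bigl(\E(\lambda_d)_+^2\bigr)^{1/2}.
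\]
Here $\E(\lambda_d)_+\le\E\lambda_d+C$. The two square roots are at most $Cq^{(r-d)/2}$ and $C(1+\Delta/r)$, by~\eqref{eq:tau} and~\eqref{eq:ordera}. This proves~\eqref{eq:orderb}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put
\[
d_0=r+3u,\qquad\Gamma=\ell(E_{d_0})=\sum_{d>d_0}\lambda_d,\qquad
\theta_0=\frac{k^2}{k+u},\qquad c_0=1-\frac r{\theta_0}=\frac{u^2}{k^2}.
\]
Then $k\le d_0\le3k$, $\theta_0\ge\max\{r,k/2\}$, and $0\le\E\Gamma\le k^2$. By Lemma~\ref{lem:hash}, it suffices to prove
\begin{align}
\sum_{r<d\le d_0}\E\,\phi(\lambda_d)&\le u^2-c_0\E\Gamma+Cu,\label{eq:near}\\
\sum_{d>d_0}\E\,\phi(\lambda_d)&\le c_0\E\Gamma+Cu.\label{eq:far}
\end{align}

\emph{Proof of~\eqref{eq:near}.} Define the random variables $\theta=\max\{\theta_0,\Lambda_r/r\}$ and $c=1-r/\theta\in[c_0,1]$. For all real $x$,
\begin{equation}\label{eq:chord}
\phi(x)-1\le(x-r)_+\le cx_++\frac r\theta(x-\theta)_+\le cx+x_-+\frac2k(rx-\Lambda_r)_+.
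\end{equation}
Sum this at $x=\lambda_d$ over the $3u$ indices $r<d\le d_0$. The constants and negative parts contribute at most $Cu$ in expectation. By~\eqref{eq:mono}, the means $\E\lambda_d$ over these indices sum to at most $3u\Delta/d_0\le3uk$. Also $\Delta/r=k(1+u/r)\le2uk$. Hence, by~\eqref{eq:orderb}, the last term of~\eqref{eq:chord} contributes at most $Cu$ in expectation.

What remains is $c\sum_{r<d\le d_0}\lambda_d\le c(\Delta-\Lambda_r)-c\Gamma$. If $\theta=\theta_0$, then $c(\Delta-\Lambda_r)\le u^2+(\Lambda_r)_-$. Otherwise $\Lambda_r=r\theta$, and
\[
c(\Delta-\Lambda_r)=k^2+r^2-r\Bigl(\theta+\frac{k^2}\theta\Bigr)\le(k-r)^2=u^2.
\]
Finally, $-c\Gamma\le-c_0\Gamma+\Gamma_-$. Both $(\Lambda_r)_-$ and $\Gamma_-$ are tame, so~\eqref{eq:near} follows.

\emph{Proof of~\eqref{eq:far}.} Let $\theta_1=\Delta/d_0\le\theta_0$ and $\omega(x)=\log(1+q^{x-\theta_1})$. For $d>d_0$, the gap $g_d=\theta_1-\Delta/d$ is at least $\min\{d-d_0,k\}/18$. By~\eqref{eq:ordera}, $\eta_d=(\lambda_d-\Delta/d)_+$ has $\E\eta_d^4\le C$. Since
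\[
\omega(\lambda_d)\le2q^{-g_d/2}+(1+\eta_d)\mathbf1\{\eta_d>g_d/2\},
\]
we get $\E\,\omega(\lambda_d)\le C(1+g_d)^{-3}$. As $\Delta/k^3\le1$, this gives
\begin{equation}\label{eq:omega}
\sum_{d_0<d\le2\Delta}\E\,\omega(\lambda_d)\le C.
\end{equation}

Suppose that $u\le r$. Then $k^2\le rd_0$, so $\theta_1\le r$ and $\phi\le\omega$. For $d>2\Delta$, use $\phi(x)\le q^{-r}(q^x-1)/\ln q$ and~\eqref{eq:parseval}. The left side of~\eqref{eq:far} is then at most $C$, which suffices.

Suppose instead that $u>r$, so that $c_0>1/4$. Put $\epsilon=q^{-r}\le1/8$ and $\gamma=(r-3)/\theta_0\in[0,3/4]$. We claim that for all real $x$,
\begin{equation}\label{eq:gain}
x-\phi(x)\ge\gamma\min\{x,\theta_0\}+(1-\epsilon-\gamma)\frac{1-q^{-x}}{\ln q}.
\end{equation}
Write $y=q^{-x}$ and $z=\epsilon+(1-\epsilon)y$, so that the left side is $-\log z$. For $x\ge\theta_0$, the left side is at least $r-1$ and the right side is at most $r-3+1/\ln2$. For $x\le\theta_0$, their difference multiplied by $\ln q$ is
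\[
\Psi(y)=-\ln z+\gamma\ln y-(1-\epsilon-\gamma)(1-y),
\qquad\text{with}\quad
\Psi'(y)=\frac{y-1}y\Bigl((1-\epsilon)^2\frac yz-\gamma\Bigr).
\]
The last factor increases with $y$ and is positive at $y=1$. The minimum of $\Psi$ on $[q^{-\theta_0},\infty)$ is therefore attained at $q^{-\theta_0}$ or at $1$. We have already checked the first point, and $\Psi(1)=0$. This proves~\eqref{eq:gain}.

At $x=\lambda_d$, the last term of~\eqref{eq:gain} has nonnegative mean by~\eqref{eq:neg}. Thus
\[
\sum_{d>d_0}\E\,\phi(\lambda_d)\le(1-\gamma)\E\Gamma+\sum_{d>d_0}\E(\lambda_d-\theta_0)_+.
\]
The last sum is at most $C$. For $d\le2\Delta$, this follows from $(x-\theta_0)_+\le\omega(x)$ and~\eqref{eq:omega}. For $d>2\Delta$, it follows from $(x-\theta_0)_+\le4(q^x+q^{-x}-2)$ together with~\eqref{eq:neg} and~\eqref{eq:parseval}. Finally, $1-\gamma\le c_0+6/k$ and $6\,\E\Gamma/k\le6k\le12u$. This proves~\eqref{eq:far}.
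\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leakage}]
Now $\Delta\ge0$ is arbitrary. Put $k=\max\{r+1,\lceil\sqrt\Delta\rceil+2\}$. Then $2(\Delta+2)q^\Delta\le q^{k^2}$ and $k-r\le(\sqrt\Delta-r)_++3$. By Proposition~\ref{prop:core}, every input with density at most $2(\Delta+2)q^\Delta$ satisfies~\eqref{eq:epi}.

Let $A$ have deficiency at most $\Delta$, so that $\E f(A)\le q^\Delta$. The event $f(A)>(\Delta+2)q^\Delta$ has probability $p\le1/(\Delta+2)$. Conditional on its complement, the density bound above holds. Conditional on the event, Jensen's inequality bounds the divergence of $A$, and hence of $X$, by $\log(q^\Delta/p^2)$. Since $p\log(q^\Delta/p^2)\le3$, convexity of $D$ proves~\eqref{eq:epi}.

For uniform $A$, we have $I(F;X)=\sum_v\alpha_vD(X\mid F=v)$, where $\alpha_v=\Pr[F=v]$. The density bound holds given any value with $\alpha_v\ge q^{-\Delta}/(\Delta+2)$. The other values have total probability $p\le1/(\Delta+2)$. They contribute at most $\sum\alpha_v\log(1/\alpha_v)\le p\log(q^\Delta/p)\le2$. This proves~\eqref{eq:leak}.

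For the converse, let $r\le k\le n$. The space $\F^k$ has at most $4q^{r(k-r)}$ subspaces of dimension $r$. Hence at most $4q^{r(2k-r)}$ matrices of size $k\times k$ have rank at most $r$. The submatrix $F$ and the corresponding submatrix of $X$ differ by such a matrix. Given either one, the other has entropy at most $k^2-(k-r)^2+2$, which gives both lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
The density $f=\mathbf1_{\mathcal S}/\alpha$ has deficiency $\Delta$, and $T^rf(a)=\Pr[a+UV\in\mathcal S]/\alpha$. The negative part of $T^rf-1$ has mean $\frac12\|T^rf-1\|_1$. The fraction of $a$ with $T^rf(a)<1/2$ is therefore at most $\|T^rf-1\|_1$, which is bounded by~\eqref{eq:l1}. For $A$ uniform on $\mathcal S$, the support of $A+UV$ has density at least $q^{-D(A+UV)}$. The second claim follows from~\eqref{eq:epi}, which we proved for a single matrix of any size.
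\end{proof}

\begin{thebibliography}{99}\small
\bibitem{CDS} A.~Cohen, R.~G.~L. D'Oliveira, and A.~Sprintson, ``Low-rank masking for single-server matrix multiplication,'' arXiv:2609.18876, 2026.
\bibitem{LE} C.~T. Li and A.~El Gamal, ``Maximal correlation secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018.
\bibitem{RW} A.~Russell and H.~Wang, ``How to fool an unbounded adversary with a short key,'' in \emph{Proc. EUROCRYPT}, 2002.
\bibitem{DS} Y.~Dodis and A.~Smith, ``Entropic security and the encryption of high entropy messages,'' in \emph{Proc. TCC}, 2005.
\bibitem{CMS} G.~Couteau, N.~Melissaris, and T.~R. Sajith, ``Hardness self-amplification in linear algebra and fine-grained cryptography,'' arXiv:2611.04680, 2026.
\bibitem{GNSSS} A.~Golovnev, S.~Nagargoje, I.~Shinkar, H.~Singh, and N.~Stephens-Davidowitz, ``Worst-case to average-case reductions for linear algebra: Optimal, simple, and general,'' arXiv:2612.21504, 2026.
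\bibitem{EKL} D.~Ellis, G.~Kindler, and N.~Lifshitz, ``An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games,'' arXiv:2209.04243, 2022.
\bibitem{KMS} S.~Khot, D.~Minzer, and M.~Safra, ``Pseudorandom sets in Grassmann graph have near-perfect expansion,'' in \emph{Proc. FOCS}, 2018.
\bibitem{SKK} D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``Communication over finite-field matrix channels,'' arXiv:0807.1372, 2008.
\bibitem{CZ} X.~Cai and M.~Zhu, ``Information complexity of inner product and matrix multiplication via Shannon-to-min-entropy conversion,'' arXiv:2611.02684, 2026.
\bibitem{CFM} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol.~7, no.~3, 1994.
\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6, 1995.
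\bibitem{CV} K.-M. Chung and S.~Vadhan, ``Tight bounds for hashing block sources,'' in \emph{Proc. APPROX--RANDOM}, 2008.
\end{thebibliography}
\end{document}
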